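# When does the Laplace likelihood estimator of a non-invertible first order moving average pile up?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the moving average $X_t=Z_t-\theta_0Z_{t-1}$ with independent and identically distributed noise and $\theta_0=1$. Breidt, Davis, Hsu and Rosenblatt found the finite-dimensional limits of its Laplace likelihood near $\theta=1$, for noise with four moments whose mean and median agree. We determine the behavior of this likelihood on the whole parameter space, assuming only a positive density at the median. No moment or domain of attraction condition is needed. If the variance is finite and the mean equals the median, the global maximizer of the joint likelihood converges at rate $n$, and its pile-up probability has a limit strictly between 0 and 1. In every other case it converges faster, it is asymptotically normal after self-normalization, and the pile-up disappears. The rate is $n^{3/2}$ whenever the mean exists and differs from the median. The global maximizer of the exact Laplace likelihood is treated under a first moment condition.

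## 1. Introduction

Let $\{Z_t\}$ be iid with distribution function $F$, and consider the MA(1) model

$$X_t=Z_t-\theta_0Z_{t-1}.\tag{1.1}$$

The value $\theta_0=1$ results from overdifferencing, and the usual $\sqrt n$ theory fails there. The Gaussian maximum likelihood estimator converges at rate $n$ and equals 1 with a probability that does not tend to zero (Anderson and Takemura [1], Davis and Dunsmuir [3]). This is the pile-up effect. Davis and Mikosch [4] showed that the local Gaussian estimator keeps both features under symmetric stable noise.

Breidt, Davis, Hsu and Rosenblatt [2] studied the Laplace likelihood, with an initial value that is either maximized out (the *joint* likelihood) or integrated out (the *exact* likelihood). Their Theorem 2.1 gives finite-dimensional convergence of the joint likelihood in the local parameter $n(\theta-1)$, when $EZ_t^4<\infty$ and the mean and median are both zero. From the limit process they argued that the joint estimator piles up and the exact estimator does not. Convergence of the estimators and of the pile-up probabilities was left unproved, as were the assertions about global optimizers in their Remark 2.

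Davis and Song [6] later proved functional limit theorems for double stochastic integrals of the type occurring in [2], and used them in [5] for Gaussian likelihoods of higher order moving averages. Such theorems concern compact sets of the local parameter. The Laplace objective is not convex, so they do not locate its global optimum.

In this paper we assume only that

$$F(m)=\tfrac12\ \text{ for some } m,\quad\text{and}\quad f:=F'(m)\ \text{ exists and lies in }(0,\infty).\tag{A}$$

Call the noise *balanced* if $EZ_t^2<\infty$ and $EZ_t=m$, and *unbalanced* otherwise. We obtain a limit law for the global maximizer $\hat\theta_n^{(J)}$ of the joint likelihood for every $F$ satisfying (A). In particular,

$$\lim_{n\to\infty}P(\hat\theta_n^{(J)}=1)\ \text{ exists, and is positive if and only if the noise is balanced.}$$

In the unbalanced case the self-normalized limit is normal. This has analogues for autoregressive unit roots with infinite variance (Knight [7]) or with drift (West [11]). The main step is a lower bound for the objective function over the entire parameter space. Moment conditions are avoided by conditioning on the unordered sample.

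Section 2 states and proves the limit theorem for the likelihood. Section 3 derives the limit laws and pile-up probabilities of the two estimators.

## 2. Main result

Throughout, $\theta_0=1$ and (A) holds. Subtracting a constant from the noise does not change the data, so we take $m=0$. We label the data $X_2,\dots,X_n$, so that $n$ counts the noise variables.

For each $\theta$, the residual equations $z_t-\theta z_{t-1}=X_t$ have a one-parameter family of solutions. As in [2, (2.2)], maximizing the joint Laplace likelihood means minimizing

$$\ell_n=\max(1,|\theta|)\sum_{t=1}^n|z_t|$$

over $\theta\in\mathbb R$ and over this family.

For $|\theta|\le1$ put $\lambda=1-\theta$, $q=1-\lambda$, $y_t=Z_t-z_t$ and $a=y_1$. Then $y_{t+1}=qy_t+\lambda Z_t$. With $H_t(\lambda)=\sum_{j=1}^{t-1}q^{t-1-j}Z_j$ and $H_t=H_t(0)$, we have

$$y_t=aq^{t-1}+\lambda H_t(\lambda)=a+\lambda H_t-\lambda\sum_{j<t}y_j.\tag{2.1}$$

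Thus $\ell_n=A_n+L_n(\lambda,a)$, where

$$A_n=\sum_{t=1}^n|Z_t|,\qquad L_n(\lambda,a)=\sum_{t=1}^n\big(|Z_t-y_t|-|Z_t|\big),\qquad(\lambda,a)\in[0,2]\times\mathbb R.$$

For $|\theta|>1$ put $\lambda=1-1/\theta$. The variables $Z_t-\theta z_t$ obey the same recursion backward in time, starting from $a=Z_n-\theta z_n$. Hence $\ell_n=A_n+\tilde L_n(\lambda,a)$, where a tilde marks a quantity computed from the reversed sequence $Z_n,\dots,Z_1$. The functions $L_n$ and $\tilde L_n$ agree at $\lambda=0$.

For vectors in $\mathbb R^n$ we write $\langle u,v\rangle$, $\|u\|$ and $\bar u$ for the inner product, norm and average. Let $\varepsilon_t=\operatorname{sign}(Z_t)$ and

$$Q_n^2=\|Z\|^2+\Big(\sum_tZ_t\Big)^2,\qquad \rho^2=n(a^2+\lambda^2Q_n^2),$$

$$D_n=\|H-\bar H\|,\qquad T_n=\langle H-\bar H,\varepsilon\rangle/D_n.$$

Let $\sigma=E|Z_1|$. For balanced noise, let $(S,W)$ be a Brownian motion with the covariance matrix of $(Z_1,\varepsilon_1)$, and define for $b\ge0$

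$$y_{b,\alpha}(s)=\alpha e^{-bs}+b\int_0^se^{-b(s-u)}dS(u),\qquad U(b,\alpha)=-\int_0^1y_{b,\alpha}\,dW+f\int_0^1y_{b,\alpha}^2\,ds.$$

Define $\tilde U$ in the same way from $\tilde S(s)=S(1)-S(1-s)$ and $\tilde W(s)=W(1)-W(1-s)$.

**Theorem 2.1.** *Assume (A).*

(i) *The objective function satisfies*

$$\lim_{K\to\infty}\liminf_{n\to\infty}P\Big(\min(L_n,\tilde L_n)\ge\rho^{1/4}\ \text{ at all }(\lambda,a)\in[0,2]\times\mathbb R\text{ with }\rho\ge K\Big)=1.$$

(ii) *If the noise is balanced, then*

$$(L_n,\tilde L_n)(b/n,\alpha/\sqrt n)\xrightarrow{d}(U,\tilde U)(b,\alpha)$$

*in the topology of uniform convergence on compact subsets of $[0,\infty)\times\mathbb R$.*

(iii) *If the noise is unbalanced, then $D_n/n\to\infty$ in probability and $T_n\xrightarrow{d}N(0,1)$. Uniformly on compact subsets of $[0,\infty)\times\mathbb R$,*

$$L_n\Big(\frac b{D_n},\ \frac\alpha{\sqrt n}-\frac{b\bar H}{D_n}\Big)=f\alpha^2-\alpha\sqrt n\,\bar\varepsilon+fb^2-bT_n+o_p(1).\tag{2.2}$$

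*The same holds with tildes, and $\tilde D_n/D_n\to1$ and $\tilde T_n+T_n\to0$ in probability.*

**Remark.** Put $b=|\beta|$ and replace $\alpha$ by $-\sigma\alpha$. Then $U/\sigma$ and $\tilde U/\sigma$ are the limits (2.6) and (2.7) of [2]. So (ii) is their theorem in functional form, under two moments. The principal additions are (i) and (iii).

The proof uses five lemmas. Positive constants $c,C$ may change from line to line. As in [2], we start from the decomposition

$$L_n=-\langle y,\varepsilon\rangle+\sum_tR(y_t,Z_t),\qquad R(y,z)=2(|y|-|z|)^+1_{\{yz>0\}}.\tag{2.3}$$

The function $R(\cdot,z)$ is nonnegative, vanishes at 0 and is monotone on each half-line. By (A),

$$h(y):=ER(y,Z_1)=2\int_0^y\big(F(u)-\tfrac12\big)du\sim fy^2\qquad(y\to0).$$

For $1\le r\le n$ write $|u|_r^2=\|u\|^2+rn\bar u^2$ and $Q_r=|Z|_r$. This agrees with the definition of $Q_n$, and $Q_k^2\le Q_r^2\le(r/k)Q_k^2$ for $k\le r$.

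**Lemma 2.2.** *Let $(u_t,v_t)_{t\le n}$ be a uniformly random ordering of $n\ge4$ fixed pairs.*

(a) *If $|c_j|\le1$ and $\sum|c_j|\le r$, then $E(\sum c_ju_j)^2\le C(r/n)|u|_r^2$. The same bound holds for $E\max_{k\le r}(u_1+\dots+u_k)^2$.*

(b) *If $(c_{jt})$ has zero diagonal, entries bounded by 1 in absolute value, and absolute row and column sums bounded by $r$, then*

$$E\Big(\sum_{j,t}c_{jt}u_jv_t\Big)^2\le C(r/n)\,|u|_r^2\,|v|_n^2.$$

*Proof.* First suppose $\bar u=\bar v=0$. Direct computation gives

$$E\Big(\sum c_ju_j\Big)^2\le\frac{\|u\|^2}{n-1}\sum c_j^2.\tag{2.4}$$

The sequence $(u_1+\dots+u_k)/(n-k)$ is a martingale (cf. Serfling [10]). Doob's inequality therefore bounds the maximum over $k\le\min(r,n/2)$, and reversing the order handles $k>n/2$.

For (b), suppose $j,t,j',t'$ take $d$ distinct values. By inclusion–exclusion, $n(n-1)\cdots(n-d+1)\,Eu_jv_tu_{j'}v_{t'}$ is a fixed linear combination of products of sums $\sum_iu_i^kv_i^l$. Each product either contains $\sum u_i$ or $\sum v_i$ and vanishes, or is at most $\|u\|^2\|v\|^2$. For given $(j,t)$ there are at most $Cn^{d-2}$ such pairs $(j',t')$. Since $2|c_{jt}c_{j't'}|\le c_{jt}^2+c_{j't'}^2$, the second moment is at most $Cn^{-2}\|u\|^2\|v\|^2\sum c_{jt}^2$, and $\sum c_{jt}^2\le nr$.

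In general, split off the averages. In (a) this contributes $r^2\bar u^2$. In (b), by (2.4), it contributes at most $Cr^2(\bar u^2\|v\|^2+\bar v^2\|u\|^2+n^2\bar u^2\bar v^2)$. Both are within the stated bounds. □

We apply the lemma conditionally on the $\sigma$-field $\mathcal E$ of the unordered sample. It gives $\max_t|H_t|=O_p(Q_n)$.

It also controls the oscillation of $y$. Partition $\{1,\dots,n\}$ into intervals $I$ with $w\le|I|\le2w$, and put $\omega_I=\max_Iy_t-\min_Iy_t$. By (2.1) and the Cauchy–Schwarz inequality,

$$\sum_I|I|\omega_I^2\le Cw\lambda^2M+Cw^2\lambda^2\|y\|^2,\qquad E(M\mid\mathcal E)\le CQ_w^2,\tag{2.5}$$

where $M=\sum_I\max_{s,t\in I}(H_t-H_s)^2$ does not depend on $(\lambda,a)$.

**Lemma 2.3.** *For $1\le k\le n/2$, let $\Delta_k=\sum_{t\le n-k}(H_{t+k}-H_t)^2$. Then $P(\Delta_k<kQ_k^2/4)\le Ck/n$.*

*Proof.* Take indices modulo $n$ and write $Z^0=Z-\bar Z$. Then

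$$\sum_{t=1}^n(Z_t+\dots+Z_{t+k-1})^2=nk^2\bar Z^2+k\|Z^0\|^2+k\sum_{j\ne t}c_{jt}Z_j^0Z_t^0,$$

where $c_{jt}=c_{tj}\in[0,1]$ and the row sums are $k-1$. The first two terms total at least $kQ_k^2/2$. By Lemma 2.2, the third has conditional second moment at most $Ck^2(k/n)Q_k^4$. The $k$ squares on the left that are absent from $\Delta_k$ have total conditional mean at most $Ck(k/n)Q_k^2$. So each of these two errors exceeds $kQ_k^2/8$ with probability at most $Ck/n$. □

Since $\Delta_k\le4D_n^2$, taking $k=\lfloor\delta n\rfloor$ with $\delta$ small gives the second of the bounds

$$D_n/(\sqrt nQ_n)=O_p(1),\qquad \sqrt nQ_n/D_n=O_p(1).\tag{2.6}$$

The first follows from $\max|H_t|=O_p(Q_n)$.

We next treat small $\lambda$ one scale at a time. The *scales* are the numbers $r=n/2^i\ge2$, $i=0,1,\dots$. Put $J_n=[0,1/n]$, and $J_r=[1/(2r),1/r]$ for $r<n$. For $\lambda\in J_r$ define

$$\nu^2=r(a^2+\lambda^2Q_r^2).$$

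Fix $c_1\in(0,1]$ with $4c_1<EZ_1^2\le\infty$.

**Lemma 2.4.** *There are constants $p_0,c,C$, depending only on $F$, with the following property. If $r$ is a scale and $p_0\le p\le r^{1/48}$, then with probability at least $1-C/p$,*

$$L_n(\lambda,a)\ge\nu\big\{cp^{-5}\min(\nu,\sqrt r)-p\big\}$$

*for all $(\lambda,a)\in J_r\times\mathbb R$ such that $\nu^2\ge c_1n/r$.*

*Proof.* We discard a fixed number of events. Each has probability at most $C/p$, and none depends on $(\lambda,a)$.

*Step 1: the linear term.* For $\lambda\in J_r$ and $0\le k\le n$,

$$q^k+r^{-1}|\partial_\lambda q^k|\le Ce^{-k/(4r)}.\tag{2.7}$$

Every smooth $g$ satisfies $\sup_{J_r}g^2\le Cr\int_{J_r}(g^2+r^{-2}g'^2)$. Combining these facts with Lemma 2.2 and $E|\varepsilon|_n^2=2n$, we get

$$E\sup_{J_r}\Big(\sum_tq^{t-1}\varepsilon_t\Big)^2+E\sup_{J_r}\frac{\langle H(\lambda),\varepsilon\rangle^2}{Q_r^2}+E\sup_{J_r}\frac{\|H(\lambda)\|^2}{Q_r^2}\le Cr.$$

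By Markov's inequality we may assume that

$$|\langle y,\varepsilon\rangle|\le p\nu,\qquad\|H(\lambda)\|\le p\sqrt r\,Q_r.\tag{2.8}$$

*Step 2: the size of $y$.* Let $k=\lfloor r/p\rfloor$. By (2.1),

$$\lambda(H_{t+k}-H_t)=y_{t+k}-y_t+\lambda(y_t+\dots+y_{t+k-1}),$$

so $\lambda\Delta_k^{1/2}\le3\|y\|$. By Lemma 2.3 we may assume $\Delta_k\ge kQ_k^2/4\ge crQ_r^2/p^2$. Hence $\lambda\sqrt rQ_r\le Cp\|y\|$. The first form of (2.1) gives $c\sqrt r|a|\le\|y\|+\lambda\|H(\lambda)\|$. With (2.8), this yields

$$\nu\le Cp^2\|y\|.\tag{2.9}$$

*Step 3: oscillation.* Use (2.5) with $w=\lfloor r/p^6\rfloor\ge r^{7/8}/2$. We may assume $M\le pQ_r^2$. Then (2.9) gives

$$\sum_I|I|\omega_I^2\le C\|y\|^2/p.\tag{2.10}$$

*Step 4: intervals with too few small noise values.* By (A) there is $c_0>0$ such that $P(0<\pm Z_1\le u)\ge2c_0u$ for $0<u\le1$. Put $u_0=r^{-3/4}$. Call $I$ *good* if, for both signs and every $u=2^{-i}\in[u_0/4,1]$, at least $c_0u|I|$ indices $t\in I$ satisfy $0<\pm Z_t\le u$. Otherwise call it *bad*. Since $R(\pm x,z)\ge x$ when $0<\pm z\le x/2$, a good interval satisfies

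$$\sum_{t\in I}R(\pm x,Z_t)\ge c|I|\min(x^2,x)\qquad\text{for all }x\ge u_0.\tag{2.11}$$

By the binomial Chernoff bound, $I$ is bad with probability at most $C(\log r)\exp(-cr^{1/8})\le Cr^{-3}$. This remains true conditionally on any single $Z_j$. It follows that

$$E\big[1_{\{I\text{ bad}\}}Z_j^2/\|Z\|^2\big]\le Cr^{-3}/n.$$

To see this, keep in the denominator only the indices in $I^c\cup\{j\}$, of which there are at least $n/2$. Condition on those variables, and then use their exchangeability.

By (2.1), (2.7) and the Cauchy–Schwarz inequality,

$$y_t^2\le C\nu^2\Big\{r^{-1}e^{-t/(4r)}+\sum_{j<t}e^{-(t-j)/(4r)}Z_j^2/\|Z\|^2\Big\}.$$

The sum of the expression in braces over all $t$ in bad intervals has mean at most $Cr^{-2}$. We may assume it is at most $1/r$. Then, by (2.9),

$$\sum_{I\text{ bad}}\sum_{t\in I}y_t^2\le C\|y\|^2/p.\tag{2.12}$$

*Step 5: conclusion.* Put $x_I=(\max_I|y_t|-\omega_I)^+$. If $x_I>0$, then $y_t$ has constant sign on $I$ and $|y_t|\ge x_I$ there. In all cases $y_t^2\le2x_I^2+2\omega_I^2$ on $I$.

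The hypothesis on $\nu$ and (2.9) give $nu_0^2\le C\nu^2r^{-1/2}\le C\|y\|^2/p$. Let $\sum'$ run over the good intervals with $x_I\ge u_0$. By the last bound, (2.10) and (2.12), we have $\sum'|I|x_I^2\ge\|y\|^2/4$ if $p_0$ is large.

The function $\xi\mapsto\min(\xi,\sqrt{w\xi})$ is increasing and subadditive. So (2.11) and (2.9) give

$$\sum_tR(y_t,Z_t)\ge c\min(\|y\|^2,\sqrt w\,\|y\|)\ge cp^{-5}\nu\min(\nu,\sqrt r).$$

Now use (2.3) and (2.8). □

**Lemma 2.5.** *For each $\lambda_0>0$ there is $c>0$ such that, with probability tending to 1, $L_n(\lambda,a)\ge c(|a|+A_n)$ on $[\lambda_0,2]\times\mathbb R$.*

*Proof.* Since $L_n\ge|a|-2A_n$, it suffices to prove $L_n\ge cA_n$.

*Case $\sigma<\infty$.* Let $\underline L_k(\lambda)=\min_aL_k(\lambda,a)$. The minimum is attained in $|a|\le C_kA_k$, so $\underline L_k$ is continuous and $\sup_\lambda|\underline L_k|$ is integrable. We claim that each $\lambda\in(0,2]$ admits a $k$ with $E\underline L_k(\lambda)>0$.

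Let $\lambda<2$. The function $h$ is convex and positive off zero, and $Z_1$ is nondegenerate. Hence $c_\lambda=\inf_xEh(x+\lambda Z_1)>0$, and $EL_k(\lambda,0)\ge(k-1)c_\lambda$. Choose $j\ge1$ with $\sum_{t>j}|q|^{t-1}\le1$, and let $z_t^0$ be the residuals for $a=0$. Passing from $0$ to $a$ increases $|z_1|$ by at least $|a|-2|z_1^0|$ and decreases $\sum_{t>j}|z_t|$ by at most $|a|$. Thus

$$\underline L_k(\lambda)\ge L_k(\lambda,0)-2\sum_{t\le j}|z_t^0|,$$

and the claim holds for large $k$.

If $\lambda=2$, then $|z_t|+|z_{t+j}|\ge|\sum_{i=t+1}^{t+j}(-1)^iX_i|$. Apart from end terms, this alternating sum is a nondegenerate symmetric random walk, so its absolute mean tends to infinity with $j$. The claim follows with $k=2j$ and $j$ large.

By dominated convergence, each $\lambda$ has a neighborhood on which $E\inf\underline L_k>0$. Cut the sample into blocks of length $k$ and minimize over the initial value separately in each block. Uniformly on the neighborhood, this bounds $L_n$ below by a sum of $\lfloor n/k\rfloor$ iid copies of $\inf\underline L_k$, less $O_p(1)$. The law of large numbers and a finite cover of $[\lambda_0,2]$ finish this case.

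*Case $\sigma=\infty$.* Let $B_t$ be the second largest of $|Z_{t-1}|,|Z_t|,|Z_{t+1}|$. The residual equations give

$$|z_{t-1}|+|z_t|\ge|Z_t-Z_{t-1}|,\qquad|z_t|+|z_{t+1}|\ge|Z_{t+1}-Z_t|,$$

$$|z_{t-1}|+|z_{t+1}|\ge|Z_{t+1}-\lambda Z_t-qZ_{t-1}|.$$

Add the three inequalities if $|Z_t|$ is the largest of the three values. Otherwise use one of the first two. In either case,

$$|z_{t-1}|+|z_t|+|z_{t+1}|\ge|Z_{t-1}|+(1+\lambda/2)|Z_t|+|Z_{t+1}|-4B_t.\tag{2.13}$$

Now $A_n/n\to\infty$ a.s., and for every $K$,

$$E\big(\min(|Z_1|,|Z_2|)\mid\mathcal E\big)\le K+\frac{A_n\,\#\{t:|Z_t|>K\}}{n(n-1)}.$$

Therefore $\sum B_t=o_p(A_n)$. The end terms are $o_p(A_n)$ by exchangeability. Summing (2.13) gives $L_n\ge\lambda A_n/6-o_p(A_n)$, uniformly in $(\lambda,a)$. □

**Lemma 2.6.** *For every $K$, uniformly on $\{\rho\le K\}$,*

$$\sqrt n\max_t|y_t|=O_p(1),\qquad L_n=-\langle y,\varepsilon\rangle+f\|y\|^2+o_p(1).$$

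*Proof.* On this set $n\lambda\le K\sqrt n/Q_n=O_p(1)$. By (2.1) and Gronwall's inequality, $\max|y_t|\le e^{n\lambda}(|a|+\lambda\max|H_t|)$. This proves the first assertion.

Partition the indices into a fixed number $k$ of nearly equal intervals. By (2.5), $k\sum|I|\omega_I^2=O_p(1)$, with limiting tail bounds that do not depend on $k$.

For fixed $x$, the sum $\sum_{t\in I}R(x/\sqrt n,Z_t)$ has mean tending to $fx^2/k$. Its variance is at most $2|x|/\sqrt n$ times its mean. So it converges in probability to $fx^2/k$, and by monotonicity the convergence is uniform for bounded $x$.

Let $u$ and $v$ be the minimum and maximum of $y$ on $I$. Both $\psi=R(\cdot,z)$ and $\psi(y)=y^2$ satisfy

$$\psi(u^+)+\psi(-v^-)\le\psi(y_t)\le\psi(v^+)+\psi(-u^-),\qquad t\in I.$$

For $\psi(y)=y^2$ the two bounds differ by at most $2\omega_I\max|y_t|$. Consequently

$$\Big|\sum_tR(y_t,Z_t)-f\|y\|^2\Big|\le2f\sqrt n\max|y_t|\Big(\sum_I|I|\omega_I^2\Big)^{1/2}+o_p(1).$$

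Let $n\to\infty$ and then $k\to\infty$. □

*Proof of Theorem 2.1.* (i) By time reversal it is enough to treat $L_n$. Fix a large $K$. Apply Lemma 2.4 at every scale $r\ge K$, with

$$p=p_r=\min(Kn/r,\,r)^{1/48}.$$

The scales are geometric, so the exceptional probabilities total at most $CK^{-1/48}$. The corresponding intervals $J_r$ cover $[0,1/(2K)]$.

With probability tending to 1, $\|Z\|^2\ge4c_1n$. On this event $\nu^2\ge c_1n/r$ for $r<n$, so at every scale

$$\rho\le(n/r)\nu\le\nu\max(1,\nu^2/c_1).$$

Suppose $\rho\ge K^{3/2}/c_1$. Then $\nu^2\ge\max(K,c_1n/r)\ge(c_1Kn/r)^{1/2}$, and hence $\min(\nu,\sqrt r)\ge cp_r^{12}$. For large $K$, Lemma 2.4 gives

$$L_n\ge\nu(cp_r^7-p_r)\ge\nu\ge(c_1\rho)^{1/3}\ge\rho^{1/4}.$$

For $\lambda\ge1/(2K)$ use Lemma 2.5. Here $\rho\le C\sqrt n(|a|+A_n)$, and $A_n\ge cn$ with probability tending to 1. So $L_n\ge\rho^{1/4}$ on this range with probability tending to 1. Letting $K\to\infty$ proves (i).

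(ii) For iid centered pairs with finite variances, the partial sum processes converge jointly with their discrete stochastic integral (Donsker's theorem and Kurtz and Protter [8, Theorem 2.2]). That is,

$$\Big(n^{-1/2}\sum_{t\le n\,\cdot}Z_t,\ \ n^{-1/2}\sum_{t\le n\,\cdot}\varepsilon_t,\ \ n^{-1}\langle H,\varepsilon\rangle\Big)\xrightarrow{d}\Big(S,\ W,\ \int_0^1S\,dW\Big).$$

The reversed triple converges jointly with this one, because

$$\langle\tilde H,\tilde\varepsilon\rangle=n^2\bar Z\bar\varepsilon-\langle H,\varepsilon\rangle-A_n,\qquad\int_0^1\tilde S\,d\tilde W=S(1)W(1)-\int_0^1S\,dW-\sigma.$$

Pass to an almost surely convergent representation. The path $y_{b,\alpha}$ solves $y(s)=\alpha+bS(s)-b\int_0^sy$. So (2.1) and Gronwall's inequality give $\sqrt n\,y_t-y_{b,\alpha}(t/n)\to0$, uniformly in $t$ and in bounded $(b,\alpha)$. Also by (2.1),

$$\langle y,\varepsilon\rangle=an\bar\varepsilon+\lambda\langle H,\varepsilon\rangle-\lambda\sum_jy_j\sum_{t>j}\varepsilon_t.\tag{2.14}$$

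This converges to $\int y_{b,\alpha}\,dW$, uniformly for bounded $(b,\alpha)$. Since $Q_n^2/n=O_p(1)$, Lemma 2.6 completes the proof of (ii).

(iii) For unbalanced noise, $Q_n^2/n=\|Z\|^2/n+n\bar Z^2\to\infty$ a.s. By (2.6), $D_n/n\to\infty$ in probability. For the arguments in (2.2) we thus have $\rho=O_p(1)$ and $n\lambda=o_p(1)$. By Lemma 2.6, the last term of (2.1) is $o_p(n^{-1/2})$ and the last term of (2.14) is $o_p(1)$. In the expansion of that lemma we may therefore replace $y_t$ by $\alpha/\sqrt n+b(H_t-\bar H)/D_n$. This gives (2.2).

For the reversed sequence, $\tilde H_{n+1-t}=n\bar Z-H_t-Z_t$. Hence

$$|\tilde D_n-D_n|\le Q_n,\qquad|\tilde D_n\tilde T_n+D_nT_n|\le A_n+Q_n.$$

For every $K$ we have $A_n\le nK+Q_n\,\#\{t:|Z_t|>K\}^{1/2}$. So $A_n+Q_n=o_p(D_n)$ by (2.6). The two claims about tildes follow once $T_n$ is shown to be asymptotically normal.

Write $Z_t=F^{-1}(\xi_t)$ with $\xi_t$ iid uniform, and fix $\delta\in(0,1/2)$. If $\delta<\xi_t<1-\delta$, put $Z_t'=E(Z_1\mid\delta<\xi_1<1-\delta)$ and $\varepsilon_t'=\varepsilon_t$. Otherwise put $Z_t'=Z_t$ and let $\varepsilon_t'$ be a new independent fair sign. Then $\varepsilon'$ consists of iid fair signs and is independent of $Z'$. Let $H'$ and $D_n'$ be computed from $Z'$.

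The variables $Z_t-Z_t'$ are bounded and centered, so martingale second moment bounds give

$$\max_t|H_t-H_t'|=O_p(\sqrt n),\qquad\langle H-H',\varepsilon'-\bar\varepsilon'\rangle=O_p(n)=o_p(D_n).$$

In particular, $D_n'/D_n\to1$ and, by (2.6), $\max|H_t'-\bar H'|/D_n'\to0$ in probability. Lindeberg's theorem, applied conditionally on $Z'$, now shows that $\langle H-\bar H,\varepsilon'\rangle/D_n\xrightarrow{d}N(0,1)$.

Finally, apply Lemma 2.2(b) with $u=Z$ and with $v$ the centered version of $\varepsilon-\varepsilon'$, conditioning on the unordered pairs. It gives

$$E\frac{\langle H-\bar H,\varepsilon-\varepsilon'\rangle^2}{nQ_n^2}\le\frac Cn\,E\|\varepsilon-\varepsilon'\|^2\le C\delta.$$

Use (2.6) and let $\delta\to0$. □

## 3. Pile-up probabilities

### 3.1. Joint likelihood

We first study the limit process for balanced noise. Define

$$\Lambda(\beta)=\begin{cases}\min_\alpha U(-\beta,\alpha),&\beta\le0,\\ \min_\alpha\tilde U(\beta,\alpha),&\beta\ge0,\end{cases}\qquad\Lambda^*(\beta)=\Lambda(\beta)+\frac\sigma2\log\int_0^1e^{-2|\beta|s}ds.$$

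The second process will arise from the exact likelihood. The limiting form of (2.14) shows that $U$ is pathwise smooth in $(b,\alpha)$. At $b=0$ the minimizing $\alpha$ is $\alpha_0=W(1)/(2f)$. Differentiating there gives, as in [2, Section 3],

$$\Lambda'(0-)=Y,\qquad\Lambda'(0+)=Y+\sigma,\qquad(\Lambda^*)'(0)=Y+\sigma/2,\tag{3.1}$$

where

$$Y=\int_0^1S\,dW-W(1)\int_0^1S\,ds-\alpha_0\int_0^1\big(s-\tfrac12\big)dW(s).$$

We can write $S=\sigma W+(\operatorname{Var}|Z_1|)^{1/2}V$, with $V$ a standard Brownian motion independent of $W$. By (A), $\operatorname{Var}|Z_1|>0$. Given $W$, the variable $Y$ is normal with variance $\operatorname{Var}|Z_1|\int_0^1(W(s)-sW(1))^2ds>0$. Thus $Y$ has no atoms and has full support.

**Lemma 3.1.** *Almost surely, $\Lambda$ and $\Lambda^*$ have unique global minimizers $\beta^{(J)}$ and $\beta^{(E)}$. Moreover,*

$$0<P(\beta^{(J)}=0)\le P(-\sigma<Y<0)<1,\qquad P(\beta^{(E)}=0)=0.$$

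*Proof.* Parts (i) and (ii) of Theorem 2.1 and the portmanteau theorem show that, almost surely, $\Lambda(\beta)\ge c|\beta|^{1/4}$ for all large $|\beta|$. So both minima are attained. The upper bounds on the probabilities follow from (3.1). It remains to prove uniqueness and positivity.

Let $g$ be a polynomial and $G(s)=\int_0^sg$. Replace $S$ by $S+\kappa G$, keeping $W$ fixed. By the Cameron–Martin theorem for $V$ given $W$, this yields an equivalent law, even if the coefficients of $g$ depend on $W$. Integrals of smooth functions against $dW$ are understood pathwise.

For $\beta=-b\le0$, the shift adds $\kappa g_b$ to $y_{b,\alpha}$, where $g_b(s)=b\int_0^se^{-b(s-u)}g(u)du$. Let $\pi_b$ be the component of $g_b$ orthogonal to $e^{-bs}$ in $L^2[0,1]$. Absorbing $g_b-\pi_b$ into $\alpha$ shows that $\Lambda$ becomes $\Lambda+\kappa\Lambda_1+\kappa^2\Lambda_2$, where

$$\Lambda_2=f\int_0^1\pi_b^2\,ds,\qquad\Lambda_1=\int_0^1\pi_b\,(2fy_{b,0}\,ds-dW)=\int_0^1g_b\,(2fy_b^*\,ds-dW).\tag{3.2}$$

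Here $y_b^*$ is the path $y_{b,\alpha}$ at the minimizing $\alpha$, and the last equality uses the first order condition for $\alpha$. For $\beta>0$ the same formulas hold with $\tilde S$, $\tilde W$ and $g(1-\cdot)$.

*Uniqueness.* We use differentiability of a perturbed minimum, an idea found in Pimentel [9]. For each integer $j$, the function

$$\kappa\mapsto\min_{|\beta|\le j}(\Lambda+\kappa\Lambda_1+\kappa^2\Lambda_2)$$

is locally Lipschitz. By Fubini's theorem it is a.s. differentiable at some fixed $\kappa$. By equivalence of the laws it is then a.s. differentiable at 0. Its derivative there equals $\Lambda_1(\beta)$ for every minimizer $\beta$. So, almost surely, any two global minimizers give the same value of $\Lambda_1$ for every monomial $g$.

By (3.2), $\Lambda_1(\beta)=\int_0^1g\Phi_\beta$, where for $\beta=-b\le0$

$$\Phi_\beta(u)=b\int_u^1e^{-b(s-u)}\{2fy_b^*(s)ds-dW(s)\}.$$

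Integration by parts shows that $\Phi_\beta+\beta W$ is continuously differentiable. The reversed formula gives the same conclusion for $\beta>0$. Two minimizers $\beta,\beta'$ have $\Phi_\beta=\Phi_{\beta'}$, so $(\beta-\beta')W$ is differentiable. This forces $\beta=\beta'$. The argument also applies to $\Lambda^*$, since $\Lambda^*-\Lambda$ is deterministic.

*Positivity.* Choose a nonzero affine $g$, measurably in $W$, with $\int(G-\bar G)dW=0$, where $\bar G=\int_0^1G$. This is one linear condition on a two-dimensional space, and time reversal preserves it.

As $b\to0$, we have $\pi_b=b(G-\bar G)+O(b^2)$ in $C^1[0,1]$ and $y_{b,0}=O(b)$. Hence $\Lambda_1=O(b^2)$, and $\Lambda_2/b^2$ has a positive limit.

For $b>0$, the function $g_b$ differs from the nonzero affine function $g-g'/b$ by a multiple of $e^{-bs}$. It follows that $\pi_b\ne0$, that $\pi_b\to g$ in $L^2$ as $b\to\infty$, and that $\pi_b$ is bounded in supremum norm and total variation over $b\ge1$. Also $|\int_0^sy_{b,0}|\le\max|S|$. Integration by parts in (3.2) shows that $\Lambda_1$ is bounded over $b\ge1$.

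The same reasoning applies for $\beta>0$. Thus there are random constants $c,C\in(0,\infty)$ such that, for all $\beta$,

$$\Lambda_2(\beta)\ge c\min(\beta^2,1),\qquad|\Lambda_1(\beta)|\le C\min(\beta^2,1).$$

On the event $\{-\sigma<Y<0\}$, the point 0 is a strict local minimizer of $\Lambda$, and $\Lambda$ is bounded below. Since $\Lambda_1(0)=\Lambda_2(0)=0$, on this event 0 is the unique minimizer of the shifted process for all large $\kappa$. So for some fixed $\kappa$ this happens with positive probability. Equivalence of the laws gives $P(\beta^{(J)}=0)>0$. □

Let $\hat\theta_n^{(J)}$ be any measurable global minimizer of $\ell_n$. The proof below shows that one exists with probability tending to 1. The estimator may be defined arbitrarily otherwise.

**Theorem 3.2.** *Assume (A).*

(a) *If the noise is balanced, then*

$$n(\hat\theta_n^{(J)}-1)\xrightarrow{d}\beta^{(J)}\quad\text{and}\quad P(\hat\theta_n^{(J)}=1)\to P(\beta^{(J)}=0)\in(0,1).$$

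(b) *If the noise is unbalanced, then*

$$2fD_n(\hat\theta_n^{(J)}-1)=-T_n+o_p(1)\xrightarrow{d}N(0,1)\quad\text{and}\quad P(\hat\theta_n^{(J)}=1)\to0.$$

*Proof.* Since $L_n(0,0)=0$, Theorem 2.1(i) shows that minimizers exist with probability tending to 1 and satisfy $\rho=O_p(1)$. They are therefore tight in the coordinates $(b,\alpha)$ of part (ii) or, by (2.6), of part (iii).

In the unbalanced case put $\beta=D_n(\theta-1)$. On both sides of $\theta=1$, the objective equals $f\beta^2+\beta T_n+f\alpha^2-\alpha\sqrt n\,\bar\varepsilon+o_p(1)$. This gives the expansion in (b). The pile-up probability tends to zero because the normal law has no atom.

In the balanced case, let $\hat\beta_n=n(\hat\theta_n^{(J)}-1)$ and let $\hat\alpha_n$ be the accompanying value of $\alpha$. Tightness, Theorem 2.1(ii) and Lemma 3.1 show that $(\hat\beta_n,\hat\alpha_n)$ converges to the unique minimizer of the limit, jointly with the partial sums. To obtain convergence of the mass at zero, we must prove

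$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P(0<|\hat\beta_n|\le\delta)=0.\tag{3.3}$$

Let $\hat m$ be the $\lceil n/2\rceil$th order statistic of the noise, and let $\hat\varepsilon_t=\operatorname{sign}(Z_t-\hat m)$. When $Z_t=\hat m$, give $\hat\varepsilon_t$ the common value in $[-1,1]$ that makes $\sum\hat\varepsilon_t=0$. The inequality $|Z_t-y_t|\ge\hat\varepsilon_t(Z_t-y_t)$ and (2.1) give

$$L_n(b/n,\alpha/\sqrt n)\ge L_n(0,\hat m)-bY_n(b,\alpha),$$

where

$$Y_n(b,\alpha)=\frac1n\Big\{\langle H,\hat\varepsilon\rangle-\sum_jy_j\sum_{t>j}\hat\varepsilon_t\Big\}.$$

So $\hat\beta_n<0$ implies $Y_n(|\hat\beta_n|,\hat\alpha_n)\ge0$, provided $\hat\theta_n^{(J)}\ge-1$.

The nonzero differences $\hat\varepsilon_t-\varepsilon_t$ all have the same sign, so $\|\hat\varepsilon-\varepsilon\|^2\le2|\sum\varepsilon_t|$. The centered vector $v=\hat\varepsilon-\varepsilon+\bar\varepsilon$ therefore has norm $O_p(n^{1/4})$. By Lemma 2.2, its partial sums are uniformly $O_p(n^{1/4})$ and $\langle H,v\rangle=O_p(n^{3/4})$. Hence replacing $\hat\varepsilon$ by $\varepsilon-\bar\varepsilon$ changes $Y_n$ by $o_p(1)$, uniformly on compact sets.

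As in the proof of Theorem 2.1(ii), $Y_n$ now converges locally uniformly, and jointly with the objective function, to the continuous process

$$\int_0^1\Big\{S(s)-\int_0^sy_{b,\alpha}\Big\}\{dW(s)-W(1)ds\}.$$

Its value at $(0,\alpha_0)$ is $Y$. By the portmanteau theorem,

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P(-\delta\le\hat\beta_n<0)\le P(\beta^{(J)}=0,\ Y\ge0).$$

By (3.1) the right side is at most $P(Y=0)=0$. Time reversal handles $0<\hat\beta_n\le\delta$. This proves (3.3). □

### 3.2. Exact likelihood estimation

For Laplace noise with scale $\tau_0$, the density of the data is $(2\tau_0)^{-n}\int\exp(-\sum|z_t|/\tau_0)\,dz_1$. Put $\tau=\tau_0\max(1,|\theta|)$, and note that $|da/dz_1|=\max(1,|\theta|)^n$. The exact likelihood becomes

$$(2\tau)^{-n}e^{-A_n/\tau}\int_{-\infty}^\infty e^{-L_n(\lambda,a)/\tau}da,$$

with $\tilde L_n$ in place of $L_n$ when $|\theta|>1$. Let $(\hat\theta_n^{(E)},\hat\tau_n)$ be a global maximizer over $\mathbb R\times(0,\infty)$, with the same convention about existence as before.

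**Theorem 3.3.** *Assume (A) and $E|Z_1|<\infty$. If the noise is balanced, then $n(\hat\theta_n^{(E)}-1)\xrightarrow{d}\beta^{(E)}$. If it is unbalanced, then $2fD_n(\hat\theta_n^{(E)}-1)=-T_n+o_p(1)$. In both cases $P(\hat\theta_n^{(E)}=1)\to0$.*

*Proof.* All the bounds below also hold with tildes. By Theorem 2.1 there is a nonnegative $\Gamma_n=O_p(1)$ such that

$$L_n\ge\rho^{1/4}-\Gamma_n\quad\text{on }[0,2]\times\mathbb R.\tag{3.4}$$

Hence $\mathcal I_n(\lambda,\tau)=\sqrt n\int e^{-L_n/\tau}da$ satisfies

$$\mathcal I_n(\lambda,\tau)\le C\tau^4\exp\Big\{\frac{\Gamma_n-\frac12(\sqrt nQ_n\lambda)^{1/4}}\tau\Big\}.\tag{3.5}$$

Put $x=A_n/(n\tau)$. Up to a term free of the parameters, the log-likelihood is

$$-n(x-1-\log x)+\log\mathcal I_n(\lambda,\tau).$$

At $\lambda=0$ and $x=1$ it is bounded below in probability, by Lemma 2.6. By (3.5) and $A_n/n\to\sigma$, its second term is at most $O_p(1)(1+x+|\log x|)$, uniformly in the parameters. For $|x-1|\ge\eta$ we have $x-1-\log x\ge c_\eta(1+x+|\log x|)$. So, with probability tending to 1, the maximization may be confined to any given neighborhood of $\tau=\sigma$.

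A second use of (3.5) confines it to $\sqrt nQ_n\lambda=O_p(1)$. Thus a maximizer exists with probability tending to 1, it is tight in the local coordinate $b$, and $\hat\tau_n\to\sigma$ in probability.

By (3.4), the tails of the integral over $\alpha$ are uniformly negligible for bounded $b$. We may therefore pass to the limit under the integral sign. In the balanced case, $U(b,\cdot)$ is a quadratic with leading coefficient $f\int_0^1e^{-2bs}ds$. So $-\hat\tau_n\log\mathcal I_n(\cdot,\hat\tau_n)$ and its reversed version converge locally uniformly to the two halves of $\Lambda^*$, plus a common constant. In the unbalanced case, by (2.2), they equal $f\beta^2+\beta T_n+o_p(1)$ plus a common term free of $\beta=D_n(\theta-1)$.

The limit laws follow, using Lemma 3.1 in the balanced case. Neither limit has an atom at 0, so the pile-up probability tends to zero. □

### 3.3. Remarks

**Remark 1.** Suppose $\mu=EZ_1-m$ is finite and nonzero. By the strong law, $D_n^2\sim\mu^2n^3/12$. Both estimators then satisfy

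$$n^{3/2}(\hat\theta_n-1)\xrightarrow{d}N\Big(0,\frac3{f^2\mu^2}\Big).$$

For centered standard exponential noise the limiting variance is $12/(1-\log2)^2$. Thus the median condition in [2] is essential for pile-up, even when all moments exist.

**Remark 2.** By (2.6), the exact rate in the unbalanced case is $\sqrt nQ_n$. For symmetric stable noise of index $\gamma\in(0,2)$ this is $n^{1/2+1/\gamma}$. The Gaussian estimator in [4] has rate $n$ and piles up, whereas $\hat\theta_n^{(J)}$ is faster and does not.

**Remark 3.** In the unbalanced case the normalizer $D_n$ can be estimated from the data. Center the cumulative sums $X_2+\dots+X_t$, $1\le t\le n$, at their sample median. This gives $Z_t-\hat m$, with $\hat m=O_p(n^{-1/2})$. Using these values in place of $Z_t$ changes $D_n$ by $O_p(n)=o_p(D_n)$.

**Remark 4.** Theorems 3.2(a) and 3.3 prove both assertions about global optimizers in Remark 2 of [2], with two moments instead of four. All the results here concern a fixed noise distribution and $\theta_0=1$. We do not claim that the faster rates hold uniformly for $\theta_0$ near 1.

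## References

[1] Anderson, T. W. and Takemura, A. (1986). Why do noninvertible estimated moving averages occur? *J. Time Ser. Anal.* **7**, 235–254.

[2] Breidt, F. J., Davis, R. A., Hsu, N.-J. and Rosenblatt, M. (2006). Pile-up probabilities for the Laplace likelihood estimator of a non-invertible first order moving average. *IMS Lecture Notes–Monograph Series* **52**, 1–19. arXiv:math/0702762.

[3] Davis, R. A. and Dunsmuir, W. T. M. (1996). Maximum likelihood estimation for MA(1) processes with a root on or near the unit circle. *Econometric Theory* **12**, 1–29.

[4] Davis, R. A. and Mikosch, T. (1998). Gaussian likelihood-based inference for non-invertible MA(1) processes with SαS noise. *Stochastic Process. Appl.* **77**, 99–122.

[5] Davis, R. A. and Song, L. (2011). Unit roots in moving averages beyond first order. *Ann. Statist.* **39**, 3062–3091.

[6] Davis, R. A. and Song, L. (2012). Functional convergence of stochastic integrals with application to statistical inference. *Stochastic Process. Appl.* **122**, 725–757.

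[7] Knight, K. (1989). Limit theory for autoregressive-parameter estimates in an infinite-variance random walk. *Canad. J. Statist.* **17**, 261–278.

[8] Kurtz, T. G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. *Ann. Probab.* **19**, 1035–1070.

[9] Pimentel, L. P. R. (2014). On the location of the maximum of a continuous stochastic process. *J. Appl. Probab.* **51**, 152–161.

[10] Serfling, R. J. (1974). Probability inequalities for the sum in sampling without replacement. *Ann. Statist.* **2**, 39–48.

[11] West, K. D. (1988). Asymptotic normality, when regressors have a unit root. *Econometrica* **56**, 1397–1417.
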